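# Synchronization and Time-Parallel Simulation of Particle Filters with Contracting Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter reads the observations one after the other, and its resampling step can turn a small perturbation into a large one. We show that the joint resampling rule known as index coupling overcomes both difficulties. We assume that the latent dynamics have light tails and admit a contracting coupling, and that the log measurement densities are uniformly Lipschitz. The state space may be unbounded, and the contraction may be arbitrarily weak relative to the Lipschitz constant.

Our first result is that two index-coupled bootstrap filters approach each other at an exponential rate that does not depend on the number $N$ of particles. It follows that the bootstrap filter itself can be run in parallel in time: with high probability, $T$ steps take $O(\log(NT))$ rounds and at most $2T$ filter steps in total. The output has exactly the law of the sequential filter if transitions from nearby states can be made to coincide. Otherwise it is accurate to any prescribed inverse polynomial error.

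Our second result is that common random numbers cannot replace joint resampling. It covers all unbiased resampling rules with fresh seeds, shuffled output and offspring variance at most the mean. On an explicit family of models of dimension $O(\log N)$, each such rule needs order $N$ steps to synchronize. For parameters at distance $h\ge C/N$ and $T\ge 2N$, it reduces the variance of the log-likelihood ratio estimator by a bounded factor only, whereas index coupling reduces it by a factor of order at least $1/h$.

## 1 Introduction

A state space model consists of a latent Markov chain $(x_t)_{t\ge0}$ on a space $\mathbb X$, with initial law $m_0$ and transition kernels $f_t(dx_t\mid x_{t-1})$, and of conditionally independent observations $(y_t)_{t\ge0}$. We regard the observations as fixed and write $g_t(x)>0$ for the density of $y_t$ given $x_t=x$.

The bootstrap particle filter (Gordon et al., 1993) evolves a cloud $x_t^{1:N}$ of $N$ particles, initially drawn from $m_0$. A *filter step* computes normalized weights $w_t^k\propto g_t(x_t^k)$, draws independent ancestors $a_t^k$ with these probabilities, and draws $x_{t+1}^k$ from $f_{t+1}(\cdot\mid x_t^{a_t^k})$. The quantity
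$$\hat p^N=\prod_{t=0}^T\frac1N\sum_{k=1}^N g_t(x_t^k)$$
is an unbiased estimator of the likelihood. Particle Markov chain Monte Carlo (Andrieu et al., 2010) relies on this property, so it matters whether a faster implementation preserves the law of the filter.

Jacob et al. (2016) proposed to run two filters together and to resample them jointly; see also Sen et al. (2018). One of their schemes, index coupling, costs order $N$ per step and had appeared in Chopin and Singh (2015) and in work on multilevel filtering (Jasra et al., 2017). In their five-dimensional experiments it outperformed the older approach, in which each filter sorts its own particles and resamples them with common random numbers (Pitt, 2002; Deligiannidis et al., 2018). Their explanation was that contracting dynamics draw paired particles together. However, resampling keeps breaking pairs, and the normalization of the weights lets one discrepancy affect all $N$ particles.

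Two questions follow. Does contraction of the dynamics carry over to the whole particle system, at a rate that survives as $N$ grows? Is joint resampling needed, or could a better use of common random numbers do as well?

We answer the first question positively, for light-tailed contracting dynamics and Lipschitz log measurement densities. This has a consequence beyond variance reduction. Separate processors can filter separate stretches of the data, and their outputs can then be joined into one run of the ordinary bootstrap filter. The joining is exact under an additional merging condition on the transitions. For the second question, we give models on which index coupling succeeds while a broad class of rules based on common random numbers fails. The class includes sorted resampling, for any way of sorting the states.

Section 2 states the synchronization theorem. Section 3 describes the time-parallel filter, Section 4 gives the lower bound for common random numbers, and Section 5 concludes. All proofs are in the appendices.

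## 2 Synchronization of coupled filters

### 2.1 Index-coupled filters

Let $\bar f_t(\cdot\mid x,\tilde x)$ be a Markov kernel coupling $f_t(\cdot\mid x)$ and $f_t(\cdot\mid\tilde x)$. Consider two clouds at time $t$, with weights $w$ and $\tilde w$. Independently for each $k$, the index-coupled filter draws a pair of ancestors with
$$\mathbb P(a^k=i,\ \tilde a^k=j)=\mathbb 1(i=j)\min(w^i,\tilde w^i)+\frac{(w^i-\tilde w^i)_+(\tilde w^j-w^j)_+}{\sum_l(w^l-\tilde w^l)_+},$$
where $0/0=0$. It then draws $(x_{t+1}^k,\tilde x_{t+1}^k)$ from $\bar f_{t+1}(\cdot\mid x_t^{a^k},\tilde x_t^{\tilde a^k})$. Given the joint past, each cloud performs an ordinary filter step. We call the event $a^k\ne\tilde a^k$ a *mismatch*.

As noted in Appendix A of Jacob et al. (2016), the second filter can be generated after the first. Given $a^k=i$, set $\tilde a^k=i$ with probability $\min(1,\tilde w^i/w^i)$. Otherwise draw $\tilde a^k$ proportionally to $(\tilde w-w)_+$. Then draw the new particle from $\bar f_{t+1}$ conditionally on its partner, or reuse the partner's random numbers if that is how $\bar f_{t+1}$ is defined. We call this a *conditional step*.

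### 2.2 Assumptions

Let $\mathbb X$ be a standard Borel space with a measurable metric $d$. Fix $o\in\mathbb X$ and write $|x|=d(x,o)$. The following conditions are required for all $t$, $x$ and $\tilde x$.

**Assumption 1.** There is $L<\infty$ such that $|\log g_t(x)-\log g_t(\tilde x)|\le L\,d(x,\tilde x)$.

On an unbounded space, this allows $g_t$ to be unbounded or to approach zero.

**Assumption 2.** There is $\lambda<1$ such that, for $(X',\tilde X')\sim\bar f_t(\cdot\mid x,\tilde x)$, almost surely
$$\mathbb E[d(X',\tilde X')\mid X']\le\lambda\,d(x,\tilde x),\qquad \mathbb E[d(X',\tilde X')\mid\tilde X']\le\lambda\,d(x,\tilde x).$$

The conditioning prevents resampling from undoing the contraction by favouring particular moves.

**Assumption 3.** For each $B\ge0$ there is $C_B<\infty$ such that $\int e^{B|x'|}f_t(dx'\mid x)\le C_B\,e^{\lambda B|x|}$.

This holds whenever $d$ is bounded. The last assumption is used only to make clouds coincide exactly.

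**Assumption 4.** There are $L'<\infty$ and a coupling of the transitions, possibly different from $\bar f_t$, under which $\mathbb P(X'\neq\tilde X')\le L'd(x,\tilde x)$. We call it the *merging coupling*.

Two classes of models illustrate these conditions.

*Strongly mixing models.* Suppose that the transition and measurement densities are bounded above and away from zero, uniformly in time. Take the discrete metric and a maximal coupling of the transitions. All four assumptions hold.

*Contracting simulators.* Suppose that $x_t=F(x_{t-1},U_t)$, that $F(\cdot,u)$ is $\lambda$-Lipschitz for every $u$, and that $|F(o,U_t)|$ has all exponential moments. Using the same $U_t$ for both particles gives Assumptions 2 and 3, and no transition density has to exist. Stable linear autoregressions with Gaussian noise are of this form in a suitable norm. If their noise is nondegenerate, a maximal coupling of the two Gaussian laws gives Assumption 4.

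For this second class, Assumption 1 holds uniformly over all data sets for Student, Laplace or logistic measurement errors, and for binary observations with a logistic link. It also holds for the stochastic volatility model $y_t=e^{x_t/2}\epsilon_t$ with Student errors on $\nu$ degrees of freedom, where $(\log g_t)'\in[-1/2,\nu/2]$. It fails for Gaussian measurement errors with an unbounded mean.

### 2.3 Main result

We measure the discrepancy between the clouds by the total distance
$$K_t=\sum_{k=1}^N d(x_t^k,\tilde x_t^k).$$

**Theorem 2.1.** Under Assumptions 1–3, there are $B_\star,C<\infty$ and $\rho<1$, depending only on $L$, $\lambda$ and $(C_B)$, such that for every $N\ge1$, every $t\ge0$ and all initial clouds,
$$\mathbb E[\min(1,K_t)]\le C\,N\,W_0\,\rho^t,\qquad W_0=\frac1N\sum_{k=1}^N\left(e^{B_\star|x_0^k|}+e^{B_\star|\tilde x_0^k|}\right).$$
If Assumption 4 also holds and the step from $t$ to $t+1$ uses the merging coupling, the two clouds differ at time $t+1$ with probability at most $C'N^2W_0\rho^t$. Here $C'$ also depends on $L'$.

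The proof is in Appendix A. No relation between $L$ and $\lambda$ is imposed, and $K_t$ may well increase on average over one step. Three mechanisms are involved.

1. Along a line of descent, a mismatch replaces the partner of a particle. Each new partner has a chance of being kept until the pair is close, so these mismatches can be absorbed into a concave function of the distance.
2. The two filters normalize their weights differently, which also breaks identical pairs. Stability of the exact filter reduces this effect to a sampling fluctuation, of the order of the square root of the discrepancy. The discrepancy therefore falls from order $N$ to order one.
3. From a discrepancy of order one, the probability of a step without any mismatch is bounded below uniformly in $N$. This allows the remaining discrepancy to die out.

### 2.4 Existing results

The closest result is due to Karjalainen et al. (2023a). Under strong mixing, they show that the law of the cloud contracts in total variation by a constant factor over $O(\log N)$ steps, and that the order $\log N$ cannot be improved in general. The associated couplings use the predictive mixtures, so they require transition densities and order $N^2$ operations per step (Karjalainen et al., 2023b). Theorem 2.1 has a rate free of $N$, uses a coupling of linear cost, and covers unbounded spaces and singular transitions.

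Jasra and Yu (2020) give central limit theorems for coupled filters as $N\to\infty$. Lee et al. (2020) and Karjalainen et al. (2023b) bound meeting times of conditional particle filters, counted in complete passes over the data. Whiteley (2013) studies the stability of a single filter on unbounded spaces.

Our proof borrows several tools. The propagation of log-Lipschitz bounds comes from transfer operator theory (Bowen, 1975). The use of concave distances and Lyapunov functions follows Hairer et al. (2011) and Eberle (2016). The decomposition into local sampling errors is standard (Del Moral, 2004), and we apply it to the difference of two filters.

## 3 A time-parallel bootstrap filter

### 3.1 Algorithm

Write $T=Pb$, padding the data if necessary, and let $t_j=jb$. There is one processor for each of the $P$ blocks. In a *round*, each processor performs at most one filter step or conditional step. Choose an overlap $1\le\ell\le b$.

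> **Algorithm 1. Time-parallel bootstrap filter.**
>
> 1. In parallel for $j=0,\dots,P-1$, run independent filters $X^{[j]}$ from time $t_j$ to time $t_{j+1}$. Start $X^{[0]}$ from $m_0$, and the others with all particles at $o$.
> 2. In parallel for $j=1,\dots,P-1$, start $Y^{[j]}$ at time $t_j$ from the last cloud of $X^{[j-1]}$. Advance it by $\ell$ conditional steps given $X^{[j]}$, using the merging coupling in the last one. Say that seam $j$ is *closed* if the clouds of $Y^{[j]}$ and $X^{[j]}$ are equal at time $t_j+\ell$.
> 3. Output $X^{[0]}$ on the first block. On block $j\ge1$, output the $\ell$ steps of $Y^{[j]}$ followed by the remaining steps of $X^{[j]}$.
> 4. If some seam is open, let $j$ be the first one. Discard everything after the end of $Y^{[j]}$, and continue sequentially from that cloud with fresh random numbers.

When no merging coupling is available, we use the *approximate version*. It uses $\bar f_t$ in all conditional steps, outputs the cloud of $X^{[j]}$ at time $t_j+\ell$, and omits step 4. For a contracting simulator it needs only calls to $F$ and evaluations of $g_t$.

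### 3.2 Theoretical properties

**Theorem 3.1.** For any model, any couplings of the transitions and any $\ell$, the particles and ancestors returned by Algorithm 1 have exactly the law of the bootstrap filter.

Suppose moreover that Assumptions 1–3 hold and that $\int e^{B_\star|x|}m_0(dx)<\infty$. There is a constant $C$, independent of $N$, $T$, $P$ and $\delta$, such that the following statements hold for $\delta\in(0,1/2]$ and $C\log(NT/\delta)\le\ell\le b$.

1. Under Assumption 4, all seams are closed with probability at least $1-\delta$. The algorithm then uses $T/P+\ell$ rounds and at most $T+P\ell$ steps in total.
2. Without Assumption 4, the approximate version always obeys these cost bounds. Its output can be coupled with an exact bootstrap filter so that, with probability at least $1-\delta$, all ancestors agree and every particle is within distance $\delta$ of its counterpart.

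The proof is in Appendix B. Taking $b=\ell$ gives $O(\log(NT/\delta))$ rounds and at most $2T$ steps. With $\delta=1/T$, the expected number of rounds of the exact algorithm is also $O(\log(NT))$. When $P\ell$ is small compared with $T$, the speed-up in rounds is close to $P$.

### 3.3 Practical considerations

Each processor sends one cloud to its neighbour, once, and reports whether its seam is closed. The exact version can replace the sequential filter in particle marginal Metropolis–Hastings without changing that Markov chain. Its validity requires no knowledge of the constants, since a poor choice of $\ell$ only costs time. The whole data set must be available in advance.

Joining simulated segments after they coalesce is an established idea (Andradóttir and Ott, 1995; Neal, 2002). The difficulty here is to make an interacting system of $N$ particles coalesce quickly. The time-parallel particle methods of Corenflos et al. (2022) and Brady et al. (2026) take another route: they use transition densities and define different estimators.

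The constants in our proof are large. The third mechanism of Section 2.3 has a probability that is exponentially small in a model-dependent constant. The theorems establish the dependence on $N$ and $T$, and we make no claim about speed at moderate sizes.

## 4 Limits of common random numbers

### 4.1 Rules with a common seed

Suppose that each filter resamples without seeing the other:
$$a_t^{1:N}=\mathsf R_t(w_t,x_t^{1:N},V_t),\qquad \tilde a_t^{1:N}=\tilde{\mathsf R}_t(\tilde w_t,\tilde x_t^{1:N},V_t).$$
The measurable functions $\mathsf R_t$ and $\tilde{\mathsf R}_t$ may depend on the model and on $N$. We call this a *common-seed rule* if three conditions hold.

* The seeds $V_t$ are independent of each other, of the initial clouds and of the simulator's random numbers.
* For every input, the number $n_j$ of offspring of particle $j$ has mean $Nw^j$ and variance at most $Nw^j$. The same holds in the second filter.
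* Before propagation, the two lists of ancestors are shuffled by the same fresh uniform permutation.

Multinomial, residual, stratified and systematic resampling all satisfy the second condition. The shuffle does not alter the joint law of the likelihood estimators if the $N$ ancestors are computed by one function from i.i.d. seeds. The same is true if the list of selected states does not depend on the order of the input, as with sorted resampling.

### 4.2 A model that separates the two approaches

Let $\mathbb X$ be the field with $q=2^D\ge N^3$ elements, so that a state has $D\ge3\log_2N$ bits. The initial law is uniform, and the simulator is
$$F(x,U)=U_0+\xi\,U_1x.$$
Here $U_0$ and $U_1$ are uniform, $\xi$ is Bernoulli with mean $\lambda=255/256$, and the three are independent. The $k$-th particles of the two filters receive the same $U=(U_0,U_1,\xi)$.

Let $\sigma:\mathbb X\to\{-1,1\}$ take each value equally often. For $\theta\in[3,4]$, set $g_t(x)=\theta$ if $\sigma(x)=1$ and $g_t(x)=1$ otherwise. With the discrete metric, Assumptions 1–4 hold with constants that do not depend on $q$.

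**Theorem 4.1.** There are absolute constants $c,C>0$ and $\rho<1$ such that, in this model, the following statements hold for every common-seed rule.

1. Start two filters independently, with the same $\theta$. Under the common-seed rule, their clouds have coincided by time $t$ with probability at most $C(t+1)/N$. Under index coupling, they differ at time $t$ with probability at most $CN\rho^t$.
2. Start two filters from the same cloud drawn from $m_0$, with parameters satisfying $h=|\theta-\tilde\theta|\ge C/N$. For $T\ge2N$, the variance of $\log\hat p^N_\theta-\log\hat p^N_{\tilde\theta}$ is at least $cT/N$ under the common-seed rule. It is at most $ChT/N$ under index coupling.

The proof is in Appendix C. Independent filters give a variance of order $T/N$, so in the second statement a common-seed rule gains only a bounded factor. At the posterior scale $h=T^{-1/2}$, index coupling keeps the variance bounded with $N$ of order $\sqrt T$. For common-seed rules the variance diverges throughout the range $C\sqrt T\le N=o(T)$.

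Sampling with shared randomness is known to cost up to a factor two in disagreement probability, compared with a maximal coupling (Angel and Spinka, 2019; Bavarian et al., 2020). We show that a loss of this kind occurs with constant probability at each resampling step, and that it compounds. The effect resembles damage spreading in random networks (Derrida and Pomeau, 1986).

The model is built to isolate this effect. Its transition kernel is uniform, so a different simulator would be trivial to couple. The theorem concerns what resampling can achieve with the simulator that is given.

## 5 Discussion

Under Assumptions 1–3, index coupling turns a contracting coupling of the latent chain into one of the entire particle system, at a rate independent of $N$. The bootstrap filter is then not inherently sequential. Theorem 4.1 shows that the access of each filter to the weights of the other is an essential part of this conclusion.

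Several questions remain. Gaussian measurement errors on unbounded spaces, and simulators that contract only on average, fall outside our assumptions. Couplings with better constants would make Algorithm 1 more useful in practice. Our lower bound does not cover rules that exploit the order of the particles across steps, or seeds that are dependent over time.

**Appendices.** Appendices A, B and C prove Theorems 2.1, 3.1 and 4.1, respectively.

## A Proof of Theorem 2.1

We may assume that $L>0$, $\lambda\ge1/2$ and $g_t(o)=1$. The constants $c,C>0$ depend only on $L$, $\lambda$ and $(C_B)$, and may change from line to line. Put
$$A=\frac L{1-\lambda},\quad\bar\lambda=\frac{1+\lambda}2,\quad\gamma=\frac{4A}{1-\lambda},\quad B_0=2\gamma,\quad B_1=2B_0+3A,\quad B_\star=B_1+A.$$
Then $\gamma(\bar\lambda-\lambda)=2A$. Define
$$\psi(u)=1-e^{-\gamma u},\qquad e_B(x)=e^{B|x|},\qquad D_B(x,\tilde x)=\psi(d(x,\tilde x))\{e_B(x)+e_B(\tilde x)\}.$$
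For one transition, we write $d=d(x,\tilde x)$, $d'=d(X',\tilde X')$ and $fv(x)=\int v(x')f(dx'\mid x)$. Let $Q_tv=g_t\,f_{t+1}v$ and $Q_{s,t}=Q_s\cdots Q_{t-1}$, with $Q_{t,t}$ the identity.

### A.1 Stability of the exact filter

Assumption 2 and the conditional Jensen inequality give, for a function $v\ge0$ and a number $u\ge0$,
$$\mathbb E_{\bar f}\big[v(X')e^{-ud'}\big]\ge fv(x)\,e^{-u\lambda d}.\tag{1}$$
The same holds with the two coordinates exchanged.

Call $h>0$ *regular* if $\log h$ is $A$-Lipschitz. If also $h(o)=1$, then $1/e_A\le h\le e_A$ and $|h(x)-h(\tilde x)|\le D_A(x,\tilde x)$. By (1) with $u=A$, the function $\log fh$ is $\lambda A$-Lipschitz. Since $L+\lambda A=A$, the function $Q_th$ is again regular.

For regular $h$, define the Markov kernel $f^hv=f(hv)/fh$. We can normalize $h(o)=1$ and use $1/fh\le f(1/h)$. Assumption 3 then gives, for $B\ge B_0$,
$$f^he_B\le(fe_{A+B})(fe_A)\le C_1e_{\bar\lambda B},\qquad C_1=C_{A+B}C_A.\tag{2}$$

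**Lemma A.1.** Given $B\ge B_0$ and $\Gamma\ge1$, there are $\varepsilon,r\in(0,1)$ such that $V=1+\varepsilon e_B$ satisfies
$$\psi(\bar\lambda d)\{\omega f^hV(x)+\tilde\omega f^hV(\tilde x)\}\le r\,\psi(d)\{\omega V(x)+\tilde\omega V(\tilde x)\}$$
for all regular $h$, all $x,\tilde x$, and all $\omega,\tilde\omega>0$ with $|\log(\omega/\tilde\omega)|\le\log\Gamma+Ad$.

*Proof.* By symmetry, assume $|\tilde x|\le|x|$. Since $(1-\bar\lambda)B>2A$, we can choose $R>0$ such that
$$2\Gamma(1+C_1)e_{2A+\bar\lambda B}(x)\le e_B(x)/2\quad\text{for }|x|>R.$$
Let $r_0=\sup_{0<u\le2R}\psi(\bar\lambda u)/\psi(u)$, which is less than one. Choose $\varepsilon\le1/2$ with $r_0(1+\varepsilon C_1e^{\bar\lambda BR})<1$. Let $r$ be the larger of this number and $1-\varepsilon$.

If $|x|\le R$, the claim follows from (2) and $V\ge1$. If $|x|>R$, use $\psi(\bar\lambda d)\le\psi(d)$ and $\omega+\tilde\omega\le2\Gamma e_{2A}(x)\,\omega$. By (2), the expression in braces on the left is at most
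$$r(\omega+\tilde\omega)+\varepsilon(1+C_1)e_{\bar\lambda B}(x)(\omega+\tilde\omega)\le r(\omega+\tilde\omega)+\tfrac12\varepsilon\,\omega\,e_B(x).$$
This suffices, because $r\ge1/2$. ∎

**Lemma A.2.** Let $\varphi_{s,t}=Q_{s,t}g_t/Q_{s,t}1$. There is $\varrho\in(0,1)$ such that
$$|\varphi_{s,t}(x)-\varphi_{s,t}(\tilde x)|\le C\varrho^{2(t-s)}D_{B_0}(x,\tilde x).$$

*Proof.* The value $\varphi_{s,t}(x)$ is the expectation of $g_t(X_t)$ for the chain started at $X_s=x$ with transitions $f_u^{h_u}$, where $h_u=Q_{u,t}1$ is regular.

To couple one such transition, take the sub-probability measure
$$\min\left\{\frac{h(x')}{fh(x)},\frac{h(\tilde x')}{fh(\tilde x)}\right\}\bar f(dx',d\tilde x'\mid x,\tilde x),$$
and complete it by an independent coupling of the two residual measures. The minimum is at least $e^{-Ad'-\lambda Ad}h(x')/fh(x)$. By (1), this coupling satisfies
$$\mathbb E\big[V(X')e^{-\gamma d'}\big]\ge f^hV(x)\,e^{-(2A+\gamma)\lambda d}\ge f^hV(x)\,e^{-\gamma\bar\lambda d}.$$
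Hence $\mathbb E[V(X')\psi(d')]\le\psi(\bar\lambda d)f^hV(x)$, and likewise for the second coordinate.

By Lemma A.1 with $B=B_0$ and $\omega=\tilde\omega=\Gamma=1$, the expectation of $\psi(d)\{V(x)+V(\tilde x)\}$ contracts by a factor $r$ at each step. This function is comparable to $D_{B_0}$, which dominates $|g_t(x)-g_t(\tilde x)|$. Take $\varrho=\sqrt r$. ∎

### A.2 Moments of the clouds

Let $\eta_t$ and $\tilde\eta_t$ be the empirical measures of the clouds, and let $\mathbb E_t$ denote expectation given the past up to time $t$. Given that past, the $N$ new pairs are i.i.d. Their marginals are $\Phi_t\eta_t$ and $\Phi_t\tilde\eta_t$, where $(\Phi_t\eta)(v)=\eta(Q_tv)/\eta(g_t)$.

Set $W_t=\eta_t(e_{B_\star})+\tilde\eta_t(e_{B_\star})$, $p=\bar\lambda/\lambda\in(1,3/2]$ and $\kappa=(1+\bar\lambda)/2<1$. By Assumption 3, Jensen's inequality and $B_\star\ge8A$,
$$(\Phi_t\eta)(e_{B_\star}^p)\le C\,\eta(e_{L+\bar\lambda B_\star})\,\eta(e_L)\le C\,\eta(e_{B_\star})^\kappa.\tag{3}$$
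Thus $\mathbb E_tW_{t+1}\le CW_t^\kappa$. It follows that, for some constant $W_\star$ and all $m\ge1$,
$$\mathbb E_tW_{t+1}\le\tfrac12\max(W_t,W_\star),\qquad \mathbb E_tW_{t+m}\le CW_t^{\kappa^m}.\tag{4}$$

Call time $t$ *tame* if $W_t\le W_\star$. At a tame time, each of $\eta_t,\tilde\eta_t,\Phi_t\eta_t,\Phi_t\tilde\eta_t$ integrates $e_{B_\star}$ to at most $W_\star$. Each therefore integrates any regular $h$ with $h(o)=1$ to a number in $[1/W_\star,W_\star]$.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_kZ_k|^p\le2\sum_k\mathbb E|Z_k|^p$ for independent centred variables and $1\le p\le2$. Together with (3), (4) and Markov's inequality, it shows that a tame time is followed by a tame time except with conditional probability at most $CN^{1-p}$.

### A.3 Two distances between the clouds

Fix a terminal time $T$. No constant will depend on it. Let $\beta_t=Q_{t,T}1/Q_{t,T}1(o)$, and set
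$$\omega_t^k=\beta_t(x_t^k)/\eta_t(\beta_t),\qquad\tilde\omega_t^k=\beta_t(\tilde x_t^k)/\tilde\eta_t(\beta_t).$$
From now on, $V$ and $r$ are given by Lemma A.1 with $B=B_1$ and $\Gamma=W_\star^2$. At tame times, that lemma applies to every pair $(\omega_t^k,\tilde\omega_t^k)$.

Write $d_t^k=d(x_t^k,\tilde x_t^k)$ and $\pi_{t,n}(\eta)=\eta(Q_{t,n}g_n)/\eta(Q_{t,n}1)$. Define
$$S_t=\sum_{k=1}^N\psi(d_t^k)\{\omega_t^kV(x_t^k)+\tilde\omega_t^kV(\tilde x_t^k)\},\qquad R_t=N\sum_{n=t}^T\varrho^{-(n-t)}|\pi_{t,n}(\eta_t)-\pi_{t,n}(\tilde\eta_t)|.$$
The first quantity compares paired particles. The second compares the predictions that the two clouds make about future weights.

For fixed $t\le n$, let $h=Q_{t,n}1/Q_{t,n}1(o)$, and consider the $\mathbb R^2$-valued function
$$u=\big(\varrho^{-2(n-t)}h\,(\varphi_{t,n}-\varphi_{t,n}(o)),\ h\big).$$
With $\chi(v_1,v_2)=v_1/v_2$, Lemma A.2 gives
$$\pi_{t,n}(\eta)=\varphi_{t,n}(o)+\varrho^{2(n-t)}\chi(\eta(u)),\qquad|u|\le Ce_{A+B_0},\qquad|u(x)-u(\tilde x)|\le CD_{A+B_0}(x,\tilde x).\tag{5}$$
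If $\eta(e_{B_\star})\le W_\star$, then $\eta(u)$ lies in a fixed rectangle $[-C,C]\times[1/W_\star,W_\star]$. On this rectangle $\chi$ has bounded first and second derivatives.

Let $z_t=|\log\eta_t(g_t)-\log\tilde\eta_t(g_t)|$. At a tame time, the definitions and (5) give
$$c\sum_kD_{2A+2B_0}(x_t^k,\tilde x_t^k)\le S_t\le CN,\qquad Nz_t\le CR_t,\qquad R_t\le CS_t.\tag{6}$$
The bound on $z_t$ uses the term $n=t$ of $R_t$.

Let $G_{t+1}$ be the event that $t+1$ is tame, that $\eta_{t+1}(\beta_{t+1})\ge\sqrt r\,(\Phi_t\eta_t)(\beta_{t+1})$, and that the same inequality holds in the second filter. By Section A.2 and Chebyshev's inequality, at a tame time $t$,
$$\mathbb P_t(G_{t+1}^c)\le CN^{1-p}.\tag{7}$$
Write $\mathbb E_t'[Z]=\mathbb E_t[Z\,\mathbb 1(G_{t+1})]$.

**Lemma A.3.** There is a constant $C_2$ such that, at every tame time $t<T$ and for every $\tau>0$,
$$\mathbb E_t'[S_{t+1}]\le\sqrt r\,S_t+CR_t,\tag{8}$$
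$$\mathbb E_t'[R_{t+1}]\le\varrho R_t+C\sqrt{S_t},\tag{9}$$
$$\mathbb E_t'[1-e^{-\tau S_{t+1}}]\le1-\big(1-(C_2+\tau\sqrt r)S_t/N\big)_+^N.\tag{10}$$

*Proof.* Define $\hat S=\sum_k\hat s^k$ in the same way as $S_{t+1}$, but replace the denominators $\eta_{t+1}(\beta_{t+1})$ and $\tilde\eta_{t+1}(\beta_{t+1})$ by their conditional means. The terms $\hat s^k$ are conditionally i.i.d., and $S_{t+1}\le\hat S/\sqrt r$ on $G_{t+1}$.

Consider one new pair $(X',\tilde X')$, with ancestors $(a,\tilde a)$. Given $a=i$, the probability that $\tilde a=i$ is
$$\min(1,\tilde w^i/w^i)\ge e^{-Ld_t^i-z_t}.\tag{11}$$
Let $v=\beta_{t+1}V$. By (1), (11) and $L+\gamma\lambda\le\gamma\bar\lambda$,
$$\mathbb E_t[v(X')\psi(d')\mid a=i]\le fv(x_t^i)\{\psi(\bar\lambda d_t^i)+z_t\}.$$
Since $Q_t\beta_{t+1}$ is proportional to $\beta_t$, we also have
$$\frac{Nw^i\,fv(x_t^i)}{(\Phi_t\eta_t)(\beta_{t+1})}=\omega_t^i\,f^{\beta_{t+1}}V(x_t^i).$$
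Sum over $i$ and add the corresponding expression for the second filter. Lemma A.1, (2) and (6) yield
$$\mathbb E_t\hat S\le rS_t+CNz_t\le rS_t+CR_t\le CS_t.\tag{12}$$
This proves (8).

For (10), first count only the pairs without a mismatch. The event $a=\tilde a=i$ has probability at most $w^i$ and at most $\tilde w^i$. Given this event, (1) bounds the mean of $v(X')\psi(d')$ by $fv(x_t^i)\psi(\lambda d_t^i)$. The same computation therefore gives
$$N\,\mathbb E_t[\hat s^1\mathbb 1(a^1=\tilde a^1)]\le rS_t.$$
Next, by (11) and (6),
$$N\,\mathbb P_t(a^1\ne\tilde a^1)\le N\sum_iw^i\{\psi(d_t^i)+z_t\}\le C_2S_t.$$
Thus $\mathbb E_t\exp(-\tau\hat s^1/\sqrt r)\ge1-(C_2+\tau\sqrt r)S_t/N$. Conditional independence proves (10).

For (9), fix $n\ge t+1$ and let $u$ be the function in (5) for the indices $(t+1,n)$. Put
$$m=(\Phi_t\eta_t)(u),\qquad\zeta=\eta_{t+1}(u)-m,$$
and define $\tilde m,\tilde\zeta$ likewise. On $G_{t+1}$, the points $m,\tilde m,m+\zeta,\tilde m+\tilde\zeta$ all lie in the rectangle above. Integrating $\nabla\chi$ along segments gives
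$$|\chi(m+\zeta)-\chi(m)-\chi(\tilde m+\tilde\zeta)+\chi(\tilde m)|\le C|\zeta-\tilde\zeta|+C|\tilde\zeta|\,|m-\tilde m|.\tag{13}$$
By (5), $\psi^2\le\psi$ and (12),
$$\mathbb E_t|u(X')-u(\tilde X')|^2\le C\,\mathbb E_tD_{2A+2B_0}(X',\tilde X')\le C\,\mathbb E_t\hat s^1\le CS_t/N.$$
Consequently $\mathbb E_t|\zeta-\tilde\zeta|^2\le CS_t/N^2$ and $|m-\tilde m|^2\le CS_t/N$. Also $\mathbb E_t|\tilde\zeta|^2\le C/N$. The right side of (13) therefore has conditional mean at most $C\sqrt{S_t}/N$.

Finally, $\pi_{t+1,n}(\Phi_t\eta)=\pi_{t,n}(\eta)$. Summing over $n$ gives
$$\mathbb E_t'[R_{t+1}]\le\varrho R_t+C\sqrt{S_t}\sum_{j\ge0}\varrho^j,$$
which is (9). ∎

### A.4 Contraction at tame times

**Lemma A.4.** There are $N_0$, $\rho_1<1$ and nonnegative functions $\mathcal L_t$ of the two clouds such that, for $N\ge N_0$ and at tame times,
$$c\min(1,K_t)\le\mathcal L_t\le CN,\qquad\mathbb E_t'[\mathcal L_{t+1}]\le\rho_1\mathcal L_t\quad(t<T).$$

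*Proof.* Let $H_t=S_t+C_3R_t$. If $C_3$ is large enough, (8) and (9) give $\mathbb E_t'[H_{t+1}]\le r'H_t+C\sqrt{H_t}$ with $r'<1$. Hence there are $u_0>0$ and $r_1<1$ such that
$$\mathbb E_t'[H_{t+1}]\le r_1H_t\quad\text{if }S_t>u_0.$$
By (6) and (8), we also always have $\mathbb E_t'[H_{t+1}]\le C_4S_t$.

Choose $\tau$ and $r_2<1$ with $C_2+\tau\sqrt r<\tau r_2$. For any fixed $u_1$ and all sufficiently large $N$, (10) implies
$$\mathbb E_t'[1-e^{-\tau S_{t+1}}]\le1-e^{-\tau r_2S_t}\quad\text{if }S_t\le u_1.\tag{14}$$

We now fix the remaining constants, in this order.

* Choose $r_3<1$ such that $1-e^{-\tau r_2u}\le r_3(1-e^{-\tau u})$ on $[0,u_0]$.
* Choose $\varepsilon'>0$ such that $\varepsilon'C_4u\le\frac12(1-r_3)(1-e^{-\tau u})$ on $[0,u_0]$.
* Set $u_1=\max\{u_0,\,2/(\varepsilon'(1-r_1))\}$, and take $N_0$ so that (14) holds for $N\ge N_0$.

Define $\mathcal L_t=1-e^{-\tau S_t}+\varepsilon'H_t$. Its upper and lower bounds follow from (6) and the subadditivity of $\psi$.

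If $S_t\le u_0$, then $\mathbb E_t'[\mathcal L_{t+1}]\le\frac12(1+r_3)\mathcal L_t$. If $u_0<S_t\le u_1$, then (14) gives $\mathbb E_t'[\mathcal L_{t+1}]\le\mathcal L_t-\varepsilon'(1-r_1)H_t$. If $S_t>u_1$, then
$$\mathbb E_t'[\mathcal L_{t+1}]\le1+\varepsilon'r_1H_t\le\mathcal L_t-\tfrac12\varepsilon'(1-r_1)H_t.$$
In the last two cases $\mathcal L_t\le(1/u_0+\varepsilon')H_t$, so the decrease is at least a fixed fraction of $\mathcal L_t$. ∎

### A.5 Completion of the proof

One crude estimate is needed that holds without tameness.

**Lemma A.5.** For all $N\ge1$, $M>0$ and $m\ge0$,
$$\mathbb E_s\big[e^{-MK_{s+m}}\big]\ge\exp\{-(2AN^2+MN\lambda^m)K_s\}.$$

*Proof.* Generate the first filter. Then generate a *shadow system*, started from $\tilde x_s^{1:N}$, which always copies the ancestors of the first filter. Each shadow particle is drawn from $\bar f$ conditionally on its partner. Let $\hat w_u$ be the weights of the shadow system, and $\hat K_u$ its total distance to the first filter.

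Given the particles and ancestors of the first filter, Assumption 2 contracts the expected distance by $\lambda$ at each step along each line of descent. Hence $\mathbb E_s\hat K_u\le N\lambda^{u-s}K_s$.

The law of the index-coupled filters, restricted to the event of no mismatch, is the law of this pair of systems weighted by
$$\prod_{u=s}^{s+m-1}\prod_{k=1}^N\min\big(1,\hat w_u^{a_u^k}/w_u^{a_u^k}\big)\ge\exp\Big(-2LN\sum_{u=s}^{s+m-1}\hat K_u\Big).\tag{15}$$
Here we used $|\log(\hat w_u^i/w_u^i)|\le2L\hat K_u$. Jensen's inequality gives the result. ∎

Set $M=8(1+A)N^3$ and $\Xi_t=1-e^{-MK_t}$. Let $n=\lceil C_5\log(2N)\rceil$, with $C_5$ large. For $2n\le m\le4n$, Lemma A.5 and (4) give
$$\mathbb E_s\Xi_{s+m}\le1-e^{-MK_s/(2N)},\qquad\mathbb E_sW_{s+m}\le C\sqrt{W_s}.\tag{16}$$

*Large $N$.* By (4), a tame time occurs in $[s,s+n]$ except with probability at most $2^{-n}W_s$. Apply (7) and Lemma A.4 from the first such time, with terminal time $s+m$. Since $\Xi_t\le M\min(1,K_t)$,
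$$\mathbb E_s\Xi_{s+m}\le2^{-n}W_s+CnN^{1-p}+CMN\rho_1^n\le N^{-\alpha}W_s,\qquad\alpha=(p-1)/2.$$
The last inequality holds for $N\ge N_0$, after increasing first $C_5$ and then $N_0$.

If $MK_s>1$, then $\Xi_s\ge1/2$. If $MK_s\le1$, then (16) gives $\mathbb E_s\Xi_{s+m}\le\Xi_s/N$. In both cases
$$\mathbb E_s\Xi_{s+m}\le2N^{-\alpha}W_s\Xi_s.$$
Put $\Theta_t=\Xi_t^{1/3}W_t^{2/3}$. Hölder's inequality and (16) yield, after increasing $N_0$ again,
$$\mathbb E_s\Theta_{s+m}\le CN^{-\alpha/3}\Theta_s\le N^{-\alpha/4}\Theta_s.$$

Any $t\ge2n$ is a sum of $\lfloor t/(2n)\rfloor$ integers in $[2n,4n]$. Also $\min(1,K_t)\le2\Xi_t\le2\Theta_t$ and $\Theta_0\le W_0$. Therefore
$$\mathbb E[\min(1,K_t)]\le2W_0N^{-\alpha\lfloor t/(2n)\rfloor/4}\le2NW_0\exp\{-\alpha t\log N/(8n)\},$$
and the bound is trivial for $t<2n$. The ratio $\log N/n$ is bounded below, so the rate is independent of $N$.

*Fixed $N<N_0$.* By (16), choose $R$ with $\mathbb E_sW_{s+m}\le\max(W_s,R)/2$. On $\{W_s\le R\}$ we have $K_s\le NR/B_\star$, so (16) gives $\mathbb E_s\Xi_{s+m}\le r_4\Xi_s$ for some $r_4<1$. Everywhere, $\mathbb E_s\Xi_{s+m}\le\Xi_s$.

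Choose $\varepsilon''\in(0,1)$ with $r_4(1+\varepsilon''R/2)<1$. By the Cauchy–Schwarz inequality, the expectation of $\{\Xi_t(1+\varepsilon''W_t)\}^{1/2}$ contracts over $m$ steps by the square root of
$$\max\left\{r_4(1+\varepsilon''R/2),\ \frac{1+\varepsilon''R/2}{1+\varepsilon''R}\right\}<1.$$
This gives the required bound for each of the finitely many remaining values of $N$.

*Merging.* In one further step, a mismatch occurs with conditional probability at most $2LNK_t$. If none occurs, some pair fails to merge with probability at most $L'NK_t$. The clouds thus differ with probability at most $(1+2L+L')N\,\mathbb E[\min(1,K_t)]$. ∎

## B Proof of Theorem 3.1

*Exactness.* Reveal the variables in the order of model time. On block $j\ge1$, reveal $X^{[j]}$ and $Y^{[j]}$ together for $\ell$ steps, and then the rest of $X^{[j]}$.

The filter $X^{[j]}$ is independent of all earlier blocks. Given those blocks, the pair is therefore an index-coupled filter. Each step of $Y^{[j]}$ is an ordinary filter step given everything revealed so far, and so is each later step of $X^{[j]}$.

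Whether seam $j$ is closed is known at time $t_j+\ell$. If it is closed, the output continues with $X^{[j]}$ from the same cloud. If it is the first open seam, the output continues from the cloud of $Y^{[j]}$ with fresh variables. Thus every output step has the transition law of the bootstrap filter, given the output's past.

*Statement 1.* By (3) and Jensen's inequality, the empirical mean of $e_{B_\star}$ in the last cloud of each $X^{[j-1]}$ has bounded expectation. Apply Theorem 2.1 from time $t_j$. A union bound shows that some seam is open with probability at most $CPN^2\rho^{\ell-1}$. This is at most $\delta$ for the stated $\ell$. The cost bounds are immediate.

*Statement 2.* In the order of revelation above, the approximate output performs ordinary filter steps, except that its cloud is replaced at each time $t_j+\ell$. Let $\Delta_j$ be the total distance moved in that replacement, and let $\Delta=\sum_j\Delta_j$. Theorem 2.1 gives
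$$\mathbb E[\min(1,\Delta)]\le CPN\rho^\ell.$$

Start another filter from the same initial cloud, and advance it by conditional steps given the output, without any replacement. It is an exact bootstrap filter. Until its first mismatch, it can be taken equal to a shadow system as in Lemma A.5.

Condition on all the variables of the algorithm. Along a line of descent, the expected distance to the shadow does not increase during a step, and it increases by at most $\Delta_j$ at replacement $j$. It is thus always at most $\Delta$. By (15), a mismatch occurs with conditional probability at most $2LTN^2\Delta$. By Markov's inequality, some shadow particle is further than $\delta$ from its partner with conditional probability at most $TN\Delta/\delta$.

The overall failure probability is therefore at most
$$\mathbb E[\min(1,CTN^2\Delta/\delta)]\le CTPN^3\rho^\ell/\delta.$$
This is at most $\delta$ for the stated $\ell$. ∎

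## C Proof of Theorem 4.1

All constants in this appendix are absolute. Call an index *active* at time $t\ge1$ if its two parents have different states and its variable $\xi$ equals one. At time zero, all indices are active for independent starts, and none is for a common start. Let $s_t$ be the number of active indices.

For $x\ne\tilde x$, the variables $U_0+U_1x$ and $U_0+U_1\tilde x$ are independent and uniform. Because of the shuffle, the clouds have the following law given $s_t=s$, the earlier counts and the earlier clouds.

* The active set $I$ is a uniform subset of size $s$.
* The cloud $x$ is i.i.d. uniform and independent of $I$.
* The cloud $\tilde x$ equals $x$ outside $I$, and has fresh uniform entries on $I$.

Let $J$ be the number of indices whose resampled parents have different states. Then $s_{t+1}$ is Binomial$(J,\lambda)$ given $J$, and $(s_t)$ is a Markov chain.

### C.1 The loss in one resampling step

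**Lemma C.1.** For every common-seed rule and all $\theta,\tilde\theta\in[3,4]$, given $s_t=s$:

(a) $\mathbb E[(s-J)_+^2]\le Cs$;

(b) if $s\le N/4$, then $\mathbb E[\min\{(J-s)_+,s\}]\ge3s/32-C\sqrt s$;

(c) if $N\ge2$, then $\mathbb E[J]\ge N|\theta-\tilde\theta|/128$.

*Proof of (a).* Let $\mathcal D$ be the event that the $N+s$ independently drawn states are distinct. Since $q\ge N^3$, its complement has probability at most $2/N$.

Write $n(B)$ for the total number of offspring of a set $B$ in the first filter. On $\mathcal D$, we have $J\ge n(I)$. Given the cloud $x$ and the seed, $n(I)$ has mean $s$ and variance at most $(s/N)\sum_jn_j^2$. Since $Nw^j\le4$, we have $\mathbb E[n_j^2]\le20$. Hence $\mathbb E[(s-J)_+^2]\le20s+2s^2/N$.

*Proof of (b).* We build four clouds that form four pairs with the same law, and show that the rule cannot do well on all four pairs.

Let $\Omega$ be the event that each sign occurs at least $N/4$ times outside $I$. Chebyshev's inequality gives $\mathbb P(\Omega^c)\le C/N$. Work on $\Omega$, and set
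$$B_3=\{k\in I:\sigma(x^k)=1,\ \sigma(\tilde x^k)=-1\},\qquad B_1=I\setminus B_3.$$
Let $z$ be the cloud equal to $\tilde x$ on $B_1$ and to $x$ elsewhere. Choose uniformly an injection $\iota:I\to I^c$ that preserves the sign of $z$. Put $B_2=\iota(B_1)$ and $B_4=\iota(B_3)$. The four sets are disjoint.

For $i=1,\dots,4$, let the cloud $x_{(i)}$ agree with $z$ outside $B_i$, and set
$$x_{(1)}^k=x_{(2)}^{\iota(k)}=x^k\quad(k\in B_1),\qquad x_{(3)}^k=x_{(4)}^{\iota(k)}=\tilde x^k\quad(k\in B_3).$$
In particular $x_{(1)}=x$ and $x_{(3)}=\tilde x$. Call $(i,j)\in\{1,2\}\times\{3,4\}$ an *edge*. The edges form a cycle of length four.

Classify the indices of a pair of clouds by whether they are active and by their two signs. For each edge, the triple $(x_{(i)},x_{(j)},B_i\cup B_j)$ has the same class counts as $(x,\tilde x,I)$. Given these counts, the arrangement of classes is uniform, because the construction is invariant under relabelling. The states are independent and uniform given their signs, apart from the required equalities at inactive indices. Since $\Omega$ depends only on the counts, each triple has the law of $(x,\tilde x,I)$ on $\Omega$.

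Apply $\mathsf R_t$ to clouds 1 and 2 with parameter $\theta$. Apply $\tilde{\mathsf R}_t$ to clouds 3 and 4 with parameter $\tilde\theta$. Use one seed throughout. Let $J_{ij}$ be the resulting counts of disagreements, and $n^i(B)$ the offspring counts.

Fix an output position, and let $p_i$ be its ancestor in cloud $i$. On $\mathcal D$, the parents along an edge have the same state exactly when $p_i=p_j\notin B_i\cup B_j$. Define
$$\epsilon_{ij}=2\{1-\mathbb 1(p_i=p_j\notin B_i\cup B_j)\}-\mathbb 1(p_i\in B_i\cup B_j)-\mathbb 1(p_j\in B_i\cup B_j).$$
This is a nonnegative integer. It vanishes only if both ancestors are in $B_i\cup B_j$, or if they are equal. We claim that
$$\sum_{i=1}^4\Big\{\sum_{m\ne i}\mathbb 1(p_i\in B_m)-3\cdot\mathbb 1(p_i\in B_i)\Big\}\le4\sum_{\text{edges}}\epsilon_{ij}.\tag{17}$$

The left side is at most 4, so we may assume that all $\epsilon_{ij}$ vanish. We may also assume that $p_i\in B_m$ for some $m\ne i$, since otherwise the left side is nonpositive. Removing $m$ from the cycle leaves a path, along which $B_m$ is inactive. The three clouds other than $m$ therefore have the same ancestor, which lies in $B_m$. For each of the two neighbours $j$ of $m$, it follows that $p_m\in B_m\cup B_j$. Thus $p_m\in B_m$, and the left side is $3-3=0$. This proves (17).

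We next estimate the offspring counts. Let $u_i\in[-1,1]$ be the average sign of the $N$ parents selected from cloud $i$, and let $N_\pm$ be the numbers of particles of each sign in that cloud. Below, $O(\sqrt s)$ denotes a variable whose absolute value has expectation at most $C\sqrt s$ on $\Omega$.

Condition on the class counts, on cloud $i$ and on the seed. Within each sign, $B_m$ is a uniform subset of a fixed size $r_\pm$. Hence $n^i(B_m)$ has conditional mean
$$r_+\frac{N(1+u_i)}{2N_+}+r_-\frac{N(1-u_i)}{2N_-},$$
and conditional variance at most $C(s/N)\sum_j(n^i_j)^2$. On $\Omega$ we have $N_\pm\ge N/4$. The counts $N_\pm$ are those of $x$ or $\tilde x$, so they differ from $N/2$ by at most $\sqrt N$ in mean. It follows that
$$n^i(B_m)=|B_m|+u_i(r_+-r_-)+O(\sqrt s).$$

Each of the four pairs of signs occurs $s/4+O(\sqrt s)$ times on $I$. By construction, $r_+-r_-$ is then $s/4+O(\sqrt s)$ if $m\ne i$, and $-s/4+O(\sqrt s)$ if $m=i$. In particular, both $n^i(B_i\cup B_j)$ and $n^j(B_i\cup B_j)$ equal $s+O(\sqrt s)$ along every edge.

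Sum (17) over the $N$ output positions. The terms $|B_m|$ on the left cancel, and on $\Omega\cap\mathcal D$ we obtain
$$\sum_{\text{edges}}(J_{ij}-s)\ge\frac{3s}{16}\sum_{i=1}^4u_i-|O(\sqrt s)|.$$
The first term on the right is at most $s$. The same lower bound therefore holds for $\sum_{\text{edges}}\min\{(J_{ij}-s)_+,s\}$.

By unbiasedness, the mean of $u_i$ given cloud $i$ is $(\vartheta N_+-N_-)/(\vartheta N_++N_-)$, where $\vartheta\ge3$ is its parameter. Thus $\mathbb E[u_i\mathbb 1(\Omega\cap\mathcal D)]\ge1/2-C/\sqrt N$. Taking expectations and using the equality in law of the four edges proves (b).

*Proof of (c).* The count $J$ is at least the difference between the numbers of positive parents in the two filters. In either cloud, the fraction $v$ of positive particles has the law of Binomial$(N,1/2)/N$. The expected fraction of positive parents is $\mathbb E[\theta v/(\theta v+1-v)]$. Its derivative in $\theta$ is at least $\mathbb E[v(1-v)]/16\ge1/128$. ∎

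### C.2 Persistence of the discrepancy

Let $\phi(v)=\min(2,1/v)$. This function is nonincreasing and 4-Lipschitz, and
$$\phi(v)\le1-\tfrac12(v-1)_++2(1-v)_+\quad\text{for }0\le v\le2.$$
Given $s_t=s$, put $J^\circ=\min(J,2s)$. The variable $s_{t+1}$ dominates a Binomial$(J^\circ,\lambda)$ variable, whose mean distance to $J^\circ$ is at most $2s(1-\lambda)$. For $1\le s\le N/4$, Lemma C.1 gives
$$\mathbb E[\phi(s_{t+1}/s)]\le1-\frac3{64}+8(1-\lambda)+\frac C{\sqrt s}.$$
This is at most $127/128$ once $s$ is at least some constant $s_\star\ge1$. Also, Lemma C.1(a) and Chebyshev's inequality give $\mathbb P(s_{t+1}<s/2)\le C/s$ for all $s\ge1$.

Suppose that $s_0\ge s_\star$, and let $\zeta$ be the first time at which $s_t<\max(s_\star,s_{t-1}/2)$. Set $m_t=\mathbb E[s_t^{-1}\mathbb 1(\zeta>t)]$. If $s_t>N/4$ and $\zeta>t+1$, then $s_{t+1}>N/8$. Hence
$$m_{t+1}\le\frac{127}{128}m_t+\frac8N,\qquad m_t\le\frac{(127/128)^t}{s_0}+\frac{1024}N.$$
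On $\{\zeta>t\}$, the conditional probability that $\zeta=t+1$ is at most $C/s_t$. For $s_t<2s_\star$ this is ensured by increasing $C$. Summation and Markov's inequality give, for $\epsilon>0$,
$$\mathbb P(\zeta\le t)\le\frac C{s_0}+\frac{Ct}N,\qquad\mathbb P(s_t<\epsilon N)\le\mathbb P(\zeta\le t)+\epsilon Nm_t.\tag{18}$$
The same bounds apply from any starting time.

*Statement 1.* Here $s_0=N$, and we may assume $N\ge s_\star$. At a time with an active index, the clouds coincide with probability at most $1/q$. Together with (18), this gives the bound $C(t+1)/N$. The bound for index coupling is Theorem 2.1 with the discrete metric.

*Statement 2, lower bound.* With $C$ as in (18), choose an integer $s^\dagger\ge s_\star$ with $C/s^\dagger\le1/8$. Let $n=\lfloor c_0N\rfloor$, with $c_0$ so small that $2n\le N$ and $2Cn/N\le1/8$.

We choose the constant in the hypothesis on $h$ so large that $Nh\ge512s^\dagger$. Since $h\le1$, we can also ensure that $N$ is large enough to have $n\ge c_0N/2$ and $N(127/128)^n\le1$. Take $\epsilon=1/4100$. By (18), a chain started at or above $s^\dagger$ is at least $\epsilon N$ with probability at least $1/2$, at any given time between $n$ and $2n$ steps later.

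By Lemma C.1(c), $\mathbb E[s_{t+1}\mid s_t]\ge2s^\dagger$. As $s_{t+1}\le N$, it follows that $\mathbb P(s_{t+1}\ge s^\dagger\mid s_t)\ge1/N$. For $t\ge2n$, the chain therefore visits $[s^\dagger,N]$ during $(t-2n,t-n]$ with probability at least $1-(1-1/N)^n\ge c$. The Markov property at the first such visit yields
$$\mathbb E[s_t]\ge cN\quad\text{for all }t\ge N.\tag{19}$$

Let $Z_t,\tilde Z_t\in[1,4]$ be the average unnormalized weights of the clouds, and put $\Lambda_t=\log Z_t-\log\tilde Z_t$. Given the past and $s_t$, each cloud is marginally i.i.d. uniform. The conditional mean of $\Lambda_t$ is thus constant, and
$$\operatorname{Var}\Big(\sum_{t=0}^T\Lambda_t\Big)=\sum_{t=0}^T\mathbb E[\operatorname{Var}(\Lambda_t\mid s_t)].\tag{20}$$
Conditioning further on $\tilde x$ and $I$ leaves $s_t$ independent weights in $Z_t$. Since the logarithm has derivative at least $1/4$ on $[1,4]$, we get $\operatorname{Var}(\Lambda_t\mid s_t)\ge s_t/(16N^2)$. With (19) and $T\ge2N$, the sum in (20) is at least $cT/N$.

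*Statement 2, upper bound.* Under index coupling, the description of the clouds given $s_t$ and the identity (20) remain valid. For an inactive index $i$,
$$\min(w^i,\tilde w^i)\ge w^i\{1-Ch-C|Z_t-\tilde Z_t|\}.$$
Given $s_t=s$, the total weight of the active indices has mean $s/N$, and $\mathbb E|Z_t-\tilde Z_t|\le h+C\sqrt s/N$. Therefore
$$\mathbb E[s_{t+1}\mid s_t=s]\le\lambda(s+CNh+C\sqrt s)\le\frac{1+\lambda}2\,s+C(1+Nh).$$
Since $s_0=0$, we obtain $\sup_t\mathbb E[s_t]\le C(1+Nh)$.

Given $I$, the $N$ pairs of particles are independent. Changing an active pair changes $\Lambda_t$ by at most $C/N$. Changing an inactive pair changes it by at most $C(h+s_t/N)/N$, because $|Z_t-\tilde Z_t|\le h+3s_t/N$. By the Efron–Stein inequality, the variance is at most the sum of the squares of these bounds, so
$$\operatorname{Var}(\Lambda_t\mid s_t)\le C(h^2+s_t/N)/N.$$
For $1/N\le h\le1$, the sum in (20) is thus at most $ChT/N$. ∎
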